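# Which Multiplier Structures Admit a Non-Strict Finsler Lemma?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-strict versions of Finsler's lemma and of the projection lemma differ from the strict ones by the same coupling condition. We ask which other elimination lemmas for linear matrix inequalities can be made non-strict in this way. For every linear space of multipliers without nonzero semidefinite elements, and with arbitrary outer factors, we give a complete answer. A non-strict lemma holds if and only if, in a suitable basis, the multipliers follow the pattern of a strongly chordal graph, with scalar Finsler multipliers at pairwise non-adjacent simplicial vertices. Chordality, which suffices for strict inequalities, is not enough. As applications, we obtain a non-strict projection lemma for block-triangular unknowns, and we determine when the known coupling condition can be used verbatim.

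## I. Introduction

Meijer *et al.* [1] established the following non-strict form of Finsler's lemma.

**Lemma 1.** *For $M,N\in\mathbb S^n$, there is an $\alpha\in\mathbb R$ with $M+\alpha N\succcurlyeq0$ if and only if $x^\top Mx\ge0$ whenever $x^\top Nx=0$, and*
$$\ker N\cap\{x\mid x^\top Mx=0\}\subset\ker M. \tag{1}$$

They point out that (1) resembles the coupling condition of the non-strict projection lemma [2]. Both results eliminate the unknown from a linear matrix inequality (LMI)
$$M+F^\top PF\succcurlyeq0,\qquad P\in\mathcal P, \tag{2}$$
in which the *multiplier structure* $\mathcal P\subset\mathbb S^k$ is a fixed subspace, while $M$ and the outer factor $F$ are arbitrary. Lemma 1 corresponds to $\mathcal P=\mathbb R\operatorname{diag}(I,-I)$, because every $N$, semidefinite or not, can be written as $F^\top\operatorname{diag}(I,-I)F$.

Strict elimination lemmas are known for many more structures, including every chordal sparsity pattern. One might expect each of them to become non-strict once a coupling condition is added. This is false.

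**Example 1.** Let $\mathcal P$ be spanned by the quadratic forms $a_ib_i$ and $b_ib_j$, $i\ne j$, in $(a,b)\in\mathbb R^3\times\mathbb R^3$. This pattern is chordal. Let $F$ map $x=(a_1,a_2,b_1,b_2)$ to $(a,b)$, where $a_3=-a_1-a_2$ and $b_3=-b_1-b_2$, and let $x^\top Mx=a_1b_2-a_2b_1$.

All forms in $\mathcal P$ vanish at $Fx$ exactly when $b=0$, and then $x^\top Mx=0$. The matrices $F^\top PF$ have trivial common kernel, so the analogue of (1) holds. Nevertheless, (2) is infeasible. Its quadratic form vanishes for $b=0$, so its bilinear part $a_1b_2-a_2b_1+\sum_i\alpha_ia_ib_i$ would have to be zero. But the sum is symmetric in $a$ and $b$, and the remaining term is antisymmetric.

This paper determines the structures for which the expectation is correct. We first identify the strongest coupling condition that involves one vector at a time. We then prove a non-strict lemma for every *strongly* chordal pattern, which contains those of [1] and [2]. Our main result is the converse: among structures without nonzero semidefinite elements, there are no others.

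Section II reviews earlier work. The main results are in Section III, followed by applications in Section IV and conclusions in Section V. Proofs are collected in the Appendix.

**Notation.** All matrices are real. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product. We write $\operatorname{He}A=A+A^\top$ and $p\odot u=\operatorname{He}(pu^\top)$. The phrase "$M\succcurlyeq0$ on $\mathcal W$" means that $x^\top Mx\ge0$ for all $x\in\mathcal W$.

In a graph, $\Gamma_i$ consists of the vertex $i$ and its neighbors. We put $\Gamma_C=\bigcap_{i\in C}\Gamma_i$, so $\Gamma_\emptyset$ is the whole vertex set. A vertex $i$ is *simplicial* if $\Gamma_i$ is a clique. A graph is *chordal* if it has no induced cycle of length at least four. For $m\ge3$, the *$m$-sun* consists of a clique $c_1,\dots,c_m$ and vertices $s_1,\dots,s_m$, where $s_a$ is adjacent only to $c_a$ and $c_{a+1}$, with indices modulo $m$. A chordal graph without induced suns is *strongly chordal*.

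## II. Existing elimination lemmas

### A. Non-strict inequalities

Besides Lemma 1, the result closest to ours is the non-strict projection lemma, stated here for real data.

**Lemma 2** ([2, Thm. 1]). *There is an $X$ with $M+\operatorname{He}(U^\top XV)\succcurlyeq0$ if and only if $M\succcurlyeq0$ on $\ker U$ and on $\ker V$, and*
$$\ker U\cap\ker V\cap\{x\mid x^\top Mx=0\}\subset\ker M.$$

Exact theorems of the alternative exist for all non-strict LMIs [3], [4], but they involve sequences of auxiliary matrices. Pataki [5] characterized the semidefinite systems for which ordinary duality needs no correction. Our question is when one simple correction suffices for all outer factors.

### B. Strict inequalities

The strict theory is much further developed. It covers chordal patterns [6] and block-triangular unknowns [7], the latter with applications to nested controller synthesis [8]. In dual form, a strict lemma says that a spectrahedral cone is generated by matrices of rank one. Such cones were studied by Hildebrand [9] and classified by Blekherman, Sinn and Velasco [10], building on work of Eisenbud, Green, Hulek and Popescu [11]. We need the following part of that classification.

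**Lemma 3** ([10, Cor. 3.2] and [11, Thm. 0.4]). *Let $Z\subset\mathbb R^k$ be the common zero set of a family of quadratic forms. Suppose that every quadratic form that is nonnegative on $Z$ agrees on $Z$ with a positive semidefinite one. Then the irreducible components $\mathcal X_1,\dots,\mathcal X_r$ of the Zariski closure of $Z$ in $\mathbb C^k$ can be ordered so that, for all $j\ge2$,*
$$\operatorname{span}\mathcal X_j\cap\operatorname{span}\bigcup_{i<j}\mathcal X_i=\mathcal X_j\cap\bigcup_{i<j}\mathcal X_i .$$

These results do not settle (2). For a general $F$, the set of feasible $M$ need not be closed, and the strict theory determines only its closure.

## III. Main results

### A. The coupling condition

For a structure $\mathcal P\subset\mathbb S^k$, define
$$Z=\{z\mid z^\top Pz=0\ \ \forall P\in\mathcal P\},\qquad T_z=\{w\mid w^\top Pz=0\ \ \forall P\in\mathcal P\}.$$
Given $F\in\mathbb R^{k\times n}$ and $M\in\mathbb S^n$, consider the following statements.

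- **(P1)** $M+F^\top PF\succcurlyeq0$ for some $P\in\mathcal P$.
- **(P2)** $x^\top Mx\ge0$ whenever $Fx\in Z$.
- **(P3)** $y^\top Mx=0$ whenever $Fx\in Z$, $x^\top Mx=0$ and $Fy\in T_{Fx}$.

Condition (P3) implies the literal analogue of (1), which is

- **(P3°)** $\bigcap_{P\in\mathcal P}\ker F^\top PF\cap\{x\mid x^\top Mx=0\}\subset\ker M$.

In fact, (P2) and (P3) express everything that can be learned by applying the left-hand side of (2) to one vector at a time.

**Proposition 1.** *(P2) and (P3) hold if and only if, for each $x$, there are $P\in\mathcal P$ and $R\succcurlyeq0$ with $(M+F^\top PF)x=Rx$. In particular, (P1) implies (P2) and (P3).*

We call $\mathcal P$ **lossless** if (P2) and (P3) imply (P1) for all $n$, $F$ and $M$. This property does not depend on the basis of $\mathbb R^k$.

### B. Classification of lossless structures

Partition $z=(z_1,\dots,z_q)$ into nonempty blocks, and let $F_1,\dots,F_q$ be the corresponding block rows of $F$. Let $G$ be a graph on $\{1,\dots,q\}$, and let $N_i$ be a symmetric matrix of the size of $z_i$. We call $(G,N)$ *admissible* if the vertices in $S=\{i\mid N_i\neq0\}$ are simplicial and pairwise non-adjacent. Put
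$$\mathcal P(G,N)=\{P\in\mathbb S^k\mid P_{ii}\in\mathbb RN_i\text{ for all }i,\ \ P_{ij}=0\text{ for adjacent }i,j\}.$$
For this structure, (2) reads
$$M+\sum_{i\in S}\alpha_iF_i^\top N_iF_i+\sum_{\substack{i<j\\ \text{non-adjacent}}}\operatorname{He}(F_i^\top X_{ij}F_j)\succcurlyeq0, \tag{3}$$
with free scalars $\alpha_i$ and free matrices $X_{ij}$. For a set $C$ of vertices, let
$$\mathcal V(C)=\{x\mid F_ix=0\text{ for all }i\notin C\}.$$

**Theorem 1.** *Let $(G,N)$ be admissible and $G$ strongly chordal. Then $\mathcal P(G,N)$ is lossless. Explicitly, (3) is feasible if and only if both of the following hold.*

- **(G1)** *For each $i\in S$, there is an $\alpha$ with $M+\alpha F_i^\top N_iF_i\succcurlyeq0$ on $\mathcal V(\Gamma_i)$.*
- **(G2)** *For each clique $C$ disjoint from $S$, including $C=\emptyset$, we have $M\succcurlyeq0$ on $\mathcal V(C)$. Moreover, $y^\top Mx=0$ for all $y\in\mathcal V(\Gamma_C)$ and all $x\in\mathcal V(C)$ with $x^\top Mx=0$.*

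No rank or definiteness assumption is made on $M$, $F_i$ or $N_i$, and (G1) is decided by Lemma 1. A single vertex gives the setting of Lemma 1, and two non-adjacent vertices with $S=\emptyset$ give Lemma 2.

We call $\mathcal P$ *indefinite* if all its nonzero elements are indefinite. This holds, for example, if $\mathcal P$ consists of quadratic identities satisfied by a set of vectors that spans $\mathbb R^k$. The matrices $F^\top PF$ may still be semidefinite.

**Theorem 2.** *An indefinite structure $\mathcal P\subset\mathbb S^k$ is lossless if and only if, in some basis of $\mathbb R^k$, it equals $\mathcal P(G,N)$ with $(G,N)$ admissible and $G$ strongly chordal. In that case the nonzero $N_i$ can be chosen nonsingular, indefinite and of size at least three.*

No sparsity is assumed in Theorem 2. Both the basis and the graph are produced by losslessness. Since our proof of Theorem 1 solves (3) by repeated use of Lemmas 1 and 2, these two lemmas generate all non-strict lemmas of this kind.

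### C. Discussion

Some assumption on $\mathcal P$ is needed in Theorem 2. By Lemma 1, a structure containing a positive definite matrix is lossless, whatever else it contains.

The graph in Example 1 is the 3-sun. The failure caused by suns is not an artifact of our choice of (P3): no test on subspaces of bounded dimension works for all chordal graphs.

**Proposition 2.** *Let $G$ be the $m$-sun and let $\mathcal P=\mathcal P(G,0)$, with scalar blocks. There are $F$ and $M$, with $n=2m-2$, such that (2) is infeasible but its restriction to every proper subspace of $\mathbb R^n$ is feasible. In particular, (P2) and (P3) hold.*

A second obstruction comes from the curvature of $Z$.

**Example 2.** The skew-symmetric scalings used for real repeated uncertainties are the forms $a^\top Xb$ in $(a,b)$, with $X=-X^\top\in\mathbb R^{d\times d}$. For $d\le2$, this structure has dimension at most one and is lossless. For $d\ge3$, it is not lossless. Indeed, $p=(e_1,0)$, $v=(e_2,e_1)$ and $w=(0,e_2)$ satisfy the hypotheses of Lemma 5 in the Appendix, while its conclusion fails on the span of $v$ and $(e_3,e_1)\in T_p$.

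## IV. Applications

### A. A non-strict projection lemma for block-triangular unknowns

Let $U$ and $V$ have block rows $U_1,\dots,U_r$ and $V_1,\dots,V_r$. For $0\le a,b\le r$, put
$$\mathcal K_{a,b}=\bigcap_{i>a}\ker U_i\cap\bigcap_{j\le b}\ker V_j .$$
The following result is the non-strict counterpart of the structured projection lemma of [7]; see also [8, Lem. 4].

**Corollary 1.** *There is a block lower triangular $X$ with $M+\operatorname{He}(U^\top XV)\succcurlyeq0$ if and only if*

1. *$M\succcurlyeq0$ on $\mathcal K_{a,a}$ for $0\le a\le r$, and*
2. *$Mx\perp\mathcal K_{b,a}$ whenever $0\le a<b\le r$, $x\in\mathcal K_{a,b}$ and $x^\top Mx=0$.*

The pair $(a,b)=(0,r)$ gives the coupling condition of Lemma 2. That pair alone is not enough.

**Example 3.** On $\mathbb R^3$, take $U_1=V_1=e_2^\top$, $U_2=e_3^\top$, $V_2=e_1^\top$ and $M=e_1\odot e_2$. The first condition holds, and $\mathcal K_{0,2}=\{0\}$. However, $e_1\in\mathcal K_{0,1}$, $e_2\in\mathcal K_{1,0}$, $e_1^\top Me_1=0$ and $e_2^\top Me_1=1$. Hence no triangular solution exists.

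### B. When the known coupling condition suffices

Theorem 2 also explains the resemblance noted in [1]. Up to one extension, Lemmas 1 and 2 are the only cases in which the common-kernel condition works.

**Corollary 2.** *Let $\mathcal P$ be indefinite. Then (P2) and (P3°) imply (P1) for all $n$, $F$ and $M$ if and only if one of the following holds:*

1. *$\dim\mathcal P\le1$;*
2. *in some basis of $\mathbb R^k$, inequality (2) reads*
$$M+\sum_{1\le i<j\le r}\operatorname{He}(F_i^\top X_{ij}F_j)\succcurlyeq0,$$
*where $F$ has block rows $F_0,F_1,\dots,F_r$, the block $F_0$ may be empty, and all $X_{ij}$ are free.*

## V. Conclusions

We classified the indefinite multiplier structures that admit a non-strict Finsler lemma for all outer factors. Passing from strict to non-strict inequalities replaces chordal graphs by strongly chordal ones, and it excludes every curved component of the zero set except quadrics attached along their kernels. The classification yields explicit solvability conditions, in particular for block-triangular unknowns. It does not cover sign-constrained multipliers, and its necessity part does not cover structures that themselves contain nonzero semidefinite matrices.

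## Appendix

### A. Proof of Proposition 1

A vector $g$ equals $Rx$ for some $R\succcurlyeq0$ exactly when $g=0$ or $x^\top g>0$. In the second case, take $R=gg^\top/x^\top g$.

Let $g=(M+F^\top PF)x$. If $Fx\notin Z$, some $P$ gives $x^\top g>0$. If $Fx\in Z$, then $x^\top g=x^\top Mx$ for all $P$. The requirement is then that $x^\top Mx>0$, or that $x^\top Mx=0$ and $Mx\in F^\top\mathcal PFx$. The orthogonal complement of $F^\top\mathcal PFx$ is $\{y\mid Fy\in T_{Fx}\}$, which proves the claim. ∎

### B. Proof of Theorem 1

**The explicit conditions.** Write $\operatorname{supp}z=\{i\mid z_i\ne0\}$. Then $z\in Z$ if and only if $\operatorname{supp}z$ is a clique and $z_i^\top N_iz_i=0$ for all $i$. For such $z$, we have $w\in T_z$ if and only if $\operatorname{supp}w\subset\Gamma_{\operatorname{supp}z}$ and $w_i^\top N_iz_i=0$ for all $i$.

Hence (G2) states (P2) and (P3) for those $x$ with $F_ix=0$ for all $i\in S$. If instead $Fx\in Z$ and $F_ix\ne0$ for some $i\in S$, then $x$ and every $y$ in (P3) lie in $\mathcal V(\Gamma_i)$. On this subspace, the forms $F^\top PF$ are exactly the multiples of $F_i^\top N_iF_i$. By Lemma 1 and Proposition 1, (P2) and (P3) on this subspace are equivalent to (G1) for $i$.

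Thus (G1) and (G2) together are equivalent to (P2) and (P3), and they are necessary for (P1).

**Sufficiency.** Assume (P2) and (P3). They are unaffected by adding an element of $F^\top\mathcal PF$ to $M$, which we call *updating* $M$. We use induction on $q$. For $q=0$, (P2) says that $M\succcurlyeq0$.

By Farber's theorem [12], a nonempty strongly chordal graph has a vertex $v$ whose neighbors $j_1,\dots,j_\ell$ can be ordered so that
$$\Gamma_v\subset\Gamma_{j_1}\subset\dots\subset\Gamma_{j_\ell}.$$
In particular, $v$ is simplicial. If a neighbor $i$ of $v$ belongs to $S$, then $\Gamma_i=\Gamma_v$, and we replace $v$ by $i$. So we may assume that no $j_t$ belongs to $S$.

Put $\Delta_0=\Gamma_v$ and $\Delta_t=\Gamma_{j_t}$ for $1\le t\le\ell$, and let $\Delta_{\ell+1}$ be the whole vertex set. The subspaces
$$\mathcal W_t=\ker F_v+\mathcal V(\Delta_t)$$
increase to $\mathcal W_{\ell+1}=\mathbb R^n$. We make $M$ positive semidefinite on each of them in turn.

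On $\ker F_v$, conditions (P2) and (P3) hold for the graph $G-v$. By induction, an update gives $M\succcurlyeq0$ on $\ker F_v$. By (G1) or (G2), adding a multiple of $F_v^\top N_vF_v$ also gives $M\succcurlyeq0$ on $\mathcal V(\Gamma_v)$.

If $x$ lies in both subspaces and $x^\top Mx=0$, then $Mx$ is orthogonal to both, and hence to $\mathcal W_0$. Apply Lemma 2 on $\mathcal W_0$, with $U=F_v$ and with $V$ the stack of all $F_j$, $j\notin\Gamma_v$. This yields an update with $M\succcurlyeq0$ on $\mathcal W_0$.

Now suppose that $M\succcurlyeq0$ on $\mathcal W_{t-1}$, where $1\le t\le\ell+1$. The clique $C=\{j_t,\dots,j_\ell\}$ is disjoint from $S$, and $\Gamma_C=\Delta_t$. Let $U$ be the stack of all $F_i$, $i\notin C$, and choose $V$ with $\ker V=\mathcal W_{t-1}$.

We claim that $\operatorname{He}(U^\top XV)\in F^\top\mathcal PF$ for every $X$. For $i\notin C$, either $\Gamma_i\subset\Delta_{t-1}$ or $v\notin\Gamma_i$. In both cases $\mathcal V(\Gamma_i)\subset\ker V$, so $V=\sum_{j\notin\Gamma_i}A_{ij}F_j$ for suitable matrices $A_{ij}$. Therefore each $\operatorname{He}(F_i^\top X_iV)$ is a sum of free terms of (3), as claimed.

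We have $\ker U=\mathcal V(C)\subset\ker F_v\subset\ker V$, so $M\succcurlyeq0$ on both kernels. Let $x\in\ker U$ satisfy $x^\top Mx=0$. Then $Mx\perp\ker F_v$ by semidefiniteness, and $Mx\perp\mathcal V(\Delta_t)$ by (G2). Hence $Mx\perp\mathcal W_t$. Lemma 2, applied on $\mathcal W_t$, yields an update with $M\succcurlyeq0$ on $\mathcal W_t$. At $t=\ell+1$ we obtain (P1). ∎

### C. Proof of Theorem 2

**Sufficiency** is Theorem 1.

**Necessity.** Let $\mathcal P\ne\{0\}$ be indefinite and lossless; the zero structure corresponds to a single vertex. Write $\beta(z,w)$ for the linear functional $P\mapsto z^\top Pw$ on $\mathcal P$.

**Step 1: Two consequences of losslessness.** For a subspace $W\subset\mathbb R^k$, put
$$\mathcal D(W)=\operatorname{span}\{p\odot u\mid p\in Z\cap W,\ u\in T_p\cap W\}.$$
The next lemma uses an infeasibility certificate of the type found in [4], [5].

**Lemma 4.** *Let $Y=vv^\top+\sum_ap_a\odot w_a$, where $v,w_a\in W$ and $p_a\in Z\cap W$. If $Y\perp\mathcal P$, then $Y\in\mathcal D(W)$.*

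*Proof.* Otherwise there is a $Q\perp\mathcal D(W)$ with $\langle Q,Y\rangle<0$. Let the columns of $F$ be a basis of $W$. Then $M=F^\top QF$ satisfies (P2) and (P3), so $R=Q+P\succcurlyeq0$ on $W$ for some $P\in\mathcal P$. Since $p_a^\top Rp_a=0$, we get $w_a^\top Rp_a=0$. Thus $\langle Q,Y\rangle=\langle R,Y\rangle=v^\top Rv\ge0$, a contradiction. ∎

**Lemma 5.** *Let $p\in Z$, $v\in T_p\setminus Z$ and $\beta(v,v)+2\beta(p,w)=0$. Then the restrictions of the forms in $\mathcal P$ to $T_p+\mathbb Rw$ are the multiples of one indefinite form of rank at least three.*

*Proof.* Put $b=\beta(v,v)\ne0$, $c=\beta(v,w)$ and $d=\beta(w,w)$. The vectors $p,v,w$ are independent. Let $W$ be their span, so that $T_p\cap W=\operatorname{span}\{p,v\}$.

Suppose that $d\notin\mathbb Rb$. Every vector of $Z\cap W$ outside $\mathbb Rp$ is a multiple of some $z=\xi p+\eta v+w$ with
$$(\eta^2-\xi)b+2\eta c+d=0.$$
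If such a $z$ exists, then $c\notin\mathbb Rb$, so $z$ is unique. Moreover, $\beta(z,p)=-b/2$ and $\beta(z,v)=\eta b+c$ are then independent, so $T_z\cap W=\mathbb Rz$. If no such $z$ exists, put $z=w$. In either case,
$$\mathcal D(W)\subset\operatorname{span}\{pp^\top,\ p\odot v,\ zz^\top\}.$$
Choose $f\perp p,z$ with $f^\top v=1$. Then $f^\top Df=0$ for all $D\in\mathcal D(W)$. However, $Y=vv^\top+p\odot w$ is orthogonal to $\mathcal P$ and satisfies $f^\top Yf=1$. This contradicts Lemma 4.

Hence $\beta(w,w)\in\mathbb Rb$. The hypothesis remains valid when $w$ is replaced by any element of $w+T_p$. By scaling and continuity, $\beta(z,z)\in\mathbb Rb$ for all $z\in T_p+\mathbb Rw$, so the restrictions form a one-dimensional space. Its generator is nonsingular on $W$ and vanishes at $p\ne0$. It is therefore indefinite and of rank at least three. ∎

**Step 2: A tree of components.** Because $\mathcal P$ is indefinite, its sum with the positive semidefinite cone is closed. If $Q$ is nonnegative on $Z$ and $\varepsilon>0$, then $M=Q+\varepsilon I$ satisfies (P2) and (P3) with $F=I$. Letting $\varepsilon\to0$ gives $Q=P+R$ with $P\in\mathcal P$ and $R\succcurlyeq0$.

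If $Q$ vanishes on $Z$, apply this to $Q$ and to $-Q$. The two semidefinite parts add up to an element of $\mathcal P$, so both are zero. Therefore
$$\mathcal P=\{Q\in\mathbb S^k\mid z^\top Qz=0\text{ for all }z\in Z\}. \tag{4}$$
In particular, $Z$ spans $\mathbb R^k$, since $\mathcal P$ contains no nonzero $ff^\top$.

Lemma 3 now applies. Let $Z_i=\mathcal X_i\cap\mathbb R^k$, which is Zariski dense in $\mathcal X_i$, and let $\Lambda_i=\operatorname{span}Z_i$. Then $Z=\bigcup_iZ_i$. A linear space contained in a finite union of varieties lies in one of them. So for each $j\ge2$ there is a $\pi(j)<j$ with
$$D_j:=\Lambda_j\cap\sum_{i<j}\Lambda_i=\Lambda_j\cap\Lambda_{\pi(j)}=Z_j\cap Z_{\pi(j)}. \tag{5}$$

The edges $\{j,\pi(j)\}$ form a tree. Deleting such an edge splits the indices into two sets $A$ and $B$. With $\Lambda_A=\sum_{i\in A}\Lambda_i$, we claim that
$$\Lambda_A\cap\Lambda_B=D_j. \tag{6}$$
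Consider a relation $\sum_iz_i=0$ with $z_i\in\Lambda_i$. By repeatedly removing its last nonzero term using (5), we write it as a sum of elementary relations, each with an entry $d\in D_l$ at position $l$ and $-d$ at position $\pi(l)$. Only those with $l=j$ contribute to $\sum_{i\in A}z_i$. This proves (6).

Applying (6) to the first and last edges of the path from $i$ to $j$ gives $\Lambda_i\cap\Lambda_j=Z_i\cap Z_j$ for all $i\ne j$. We also have
$$p\in\Lambda_A\setminus\Lambda_B\quad\Longrightarrow\quad T_p\subset\Lambda_A. \tag{7}$$
Indeed, choose $g\perp\Lambda_B$ with $g^\top p=1$. For every $f\perp\Lambda_A$, the matrix $f\odot g$ belongs to $\mathcal P$ by (4). Since $(f\odot g)p=f$, we obtain $f\perp T_p$.

**Step 3: Each component is a subspace or a quadric.** Choose $p\in Z_i$ that is a smooth point of $\mathcal X_i$ and lies on no other component. Near $p$, the set $Z$ is a manifold of dimension $\dim\mathcal X_i$, with tangent space $E\subset T_p$. If $E\subset Z$, then irreducibility and dimension give $Z_i=E$.

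Otherwise, take $v\in E\setminus Z$ and a curve $p+tv+t^2w+o(t^2)$ in $Z$. The triple $p,v,w$ satisfies the hypotheses of Lemma 5. The real zeros of an indefinite form of rank at least three are Zariski dense in an irreducible quadric. Hence the closure of $Z\cap(T_p+\mathbb Rw)$ is an irreducible quadric through $p$, of dimension $\dim T_p\ge\dim\mathcal X_i$. It must equal $\mathcal X_i$.

In both cases, $\mathcal P$ restricts on $\Lambda_i$ to the multiples of a single form $Q_i$, whose zero set is $Z_i$. This form is either zero, or indefinite of rank at least three. Let $K_i\subset Z_i$ be its kernel, so that $\Lambda_i\subset T_p$ for all $p\in K_i$. We claim that
$$\Lambda_i\cap\Lambda_j\subset K_i\qquad(i\ne j). \tag{8}$$

Let $p\in Z_i\setminus K_i$. As $\operatorname{rank}Q_i\ge3$, there is a $v\in(T_p\cap\Lambda_i)\setminus Z$. As $p\notin K_i$, there is a $w\in\Lambda_i$ with $\beta(v,v)+2\beta(p,w)=0$. Then $\Lambda_i\subset T_p+\mathbb Rw$, and the irreducible quadric given by Lemma 5 contains the component $\mathcal X_i$. The two coincide, so $T_p\subset\Lambda_i$.

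Suppose that also $p\in\Lambda_j$ for some $j\neq i$. Then $p\in Z_j$ and $T_p\cap\Lambda_j\subset\Lambda_i\cap\Lambda_j\subset Z_i$. If $p\in K_j$, this gives $Z_j\subset Z_i$, which is impossible. If $p\notin K_j$, then $T_p\cap\Lambda_j$ contains a vector outside $Z$, which is also impossible. This proves (8).

**Step 4: Excluding stars.** A *star* of a family of subspaces consists of a subspace $E$, pairwise linearly independent vectors $p_1,\dots,p_m$ with $m\ge3$, and members $H_1,\dots,H_m$ of the family, such that
$$\sum_ap_a=0,\qquad H_a\cap E=\mathbb Rp_a\quad\text{for all }a.$$
The resulting obstruction is analogous to the cycles that prevent rank-one decompositions of sparse rectangular matrices [13].

**Lemma 6.** *The family $\{\Lambda_j\}$ has no star with $E\subset K_{i_0}$ for some $i_0$.*

*Proof.* Suppose that there is one, with $H_a=\Lambda_{i_a}$. The indices $i_0,i_1,\dots,i_m$ are distinct. By (8), $p_a\in K_{i_a}$, so $\Lambda_{i_a}\subset T_{p_a}$. No $\Lambda_i$ is contained in another $\Lambda_j$, so we can choose $u_a\in\Lambda_{i_a}$ lying in no other $\Lambda_j$.

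Consider $w=e+\sum_a\lambda_au_a$ with $e\in E$, and let $\sigma=\{a\mid\lambda_a\ne0\}$. We prove the following statements by induction on $|\sigma|$.

- (i) If $p\in E$ and $w\in T_p$, then $p\in\mathbb Rp_a$ for every $a\in\sigma$.
- (ii) If $w\in Z$, then $|\sigma|\le1$.

Both are trivial for $\sigma=\emptyset$. Otherwise, choose $a\in\sigma$ with $i_a$ farthest from $i_0$ in the tree. Delete the edge leading from $i_a$ toward $i_0$, obtaining sets $A\ni i_0$ and $B\ni i_a$. Then $w'=w-\lambda_au_a$ lies in $\Lambda_A$, while $u_a\notin\Lambda_A$ by (6). Hence $w\notin\Lambda_A$. In particular, the $u_a$ are independent modulo $E$.

For (i), implication (7) forces $p\in\Lambda_A\cap\Lambda_B\subset\Lambda_{i_a}$, so $p\in\mathbb Rp_a$. Then $u_a\in T_p$, hence $w'\in T_p$, and the induction hypothesis applies to $w'$.

For (ii), $Z\subset\Lambda_A\cup\Lambda_B$ gives $w\in\Lambda_B$. Thus $w'\in\Lambda_A\cap\Lambda_B\subset T_{p_a}$. Applying (i) to $w'$ and using pairwise independence gives $\sigma=\{a\}$.

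Now let $W=E+\{\sum_a\lambda_au_a\mid\sum_a\lambda_a=0\}$. Every vector in $W\setminus E$ has $|\sigma|\ge2$. Therefore $Z\cap W=E$, and $T_p\cap W=E$ for all nonzero $p\in E$. So every matrix in $\mathcal D(W)$ has its image in $E$. On the other hand,
$$Y=\sum_{a=1}^mp_a\odot u_a=\sum_{a<m}p_a\odot(u_a-u_m)$$
is orthogonal to $\mathcal P$ by the first expression. By the second expression and Lemma 4, $Y\in\mathcal D(W)$. But a vector $f\perp E,u_2,\dots,u_m$ with $f^\top u_1=1$ satisfies $Yf=p_1\ne0$, a contradiction. ∎

**Step 5: Constructing the basis.** A basis is *adapted* to a family of subspaces if every member is spanned by some of the basis vectors. The following is a variant of the standard criteria for distributive families [14, Ch. 1].

**Lemma 7.** *A finite family $\mathcal H$ of subspaces of a finite-dimensional space has an adapted basis or a star.*

*Proof.* Consider all intersections $L$ of members of $\mathcal H$, including the whole space. Let $L^-$ be the sum of the intersections strictly contained in $L$, and write $L=L^-\oplus C_L$. By induction, $L=\sum_{L'\subset L}C_{L'}$. If the sum of all $C_L$ is direct, their bases together form an adapted basis.

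Otherwise, take a nontrivial relation $\sum_Lc_L=0$ with $c_L\in C_L$, and choose $L$ maximal with $p=c_L\ne0$. Each other nonzero term lies in a member $H\not\supset L$. Such members satisfy $H\cap L\subset L^-$, so they do not contain $p$. Choose a shortest representation
$$p=h_1+\dots+h_s,\qquad h_a\in H_a\in\mathcal H,\quad H_a\not\supset L.$$
Then $s\ge2$. If a combination $\sum_b\mu_bh_b$ lies in $H_a$, then $\mu_b=0$ for all $b\ne a$, since otherwise $h_b$ could be eliminated from the representation. Hence the $h_a$ form a basis of their span $E_0$, and $H_a\cap E_0=\mathbb Rh_a$.

Since $p\notin L^-$, some $h_a$ lies outside $L$, and therefore outside some member $H\supset L$. The proper subspace $H\cap E_0$ of $E_0$ contains $\sum_ah_a$, so it is not spanned by a subset of the $h_a$. Like every subspace, it is spanned by its nonzero vectors of inclusion-minimal support. One of these, say $h_0=\sum_{a\in\sigma}\mu_ah_a$ with support $\sigma$, must have $|\sigma|\ge2$.

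For $E=\operatorname{span}\{h_a\mid a\in\sigma\}$, minimality gives $H\cap E=\mathbb Rh_0$. The vectors $-h_0$ and $\mu_ah_a$, $a\in\sigma$, therefore define a star. ∎

By (8) and Lemmas 6 and 7, each $K_j$ has a basis adapted to $\{\Lambda_j\cap\Lambda_l\mid l\ne j\}$. Extend it to a basis $\mathcal B_j$ of $\Lambda_j$. This basis is adapted to
$$\mathcal H_j=\{K_j\}\cup\{\Lambda_j\cap\Lambda_l\mid1\le l\le r\}.$$

Suppose that $\sum_{i<j}\Lambda_i$ has a basis adapted to $\mathcal H_1,\dots,\mathcal H_{j-1}$. Appending $\mathcal B_j\setminus D_j$ gives a basis of $\sum_{i\le j}\Lambda_i$. Each $H\in\mathcal H_j$ is spanned by $H\cap D_j$ and some appended vectors. Moreover, $H\cap D_j$ is either $D_j$ or some $D_j\cap\Lambda_l$. By (5), it is an intersection of members of $\mathcal H_{\pi(j)}$, so it is spanned by old basis vectors. By induction, we obtain a basis of $\mathbb R^k$ adapted to all $\Lambda_i$ and $K_i$.

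**Step 6: The graph.** Make each basis vector in $\bigcup_iK_i$ a vertex. For each $i$ with $Q_i\ne0$, group the basis vectors in $\Lambda_i\setminus K_i$ into one further vertex, and assign to it the restriction of $Q_i$ to their span. This restriction is nonsingular, indefinite and of size at least three. Assign the zero matrix to every other vertex. Join two vertices if they lie in a common $\Lambda_i$, and call the result $(G,N)$.

By (8), each grouped vertex lies in just one $\Lambda_i$, so $(G,N)$ is admissible. By (4) and Step 3, a form belongs to $\mathcal P$ exactly when it restricts to a multiple of $Q_i$ on every $\Lambda_i$. Thus $\mathcal P=\mathcal P(G,N)$.

Consider a vertex added at stage $j$ of Step 5, and a neighbor added no later. The smallest $i$ for which both lie in $\Lambda_i$ satisfies $i\ge j$. If $i>j$, both would lie in $D_i\subset\Lambda_{\pi(i)}$, contradicting minimality. Hence both lie in $\Lambda_j$. Applied to a latest vertex of a cycle, this shows that $G$ is chordal. Applied to a latest vertex of a clique, it shows that every clique lies in one $\Lambda_j$.

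Finally, suppose that $G$ has an induced $m$-sun. The vertices $c_a$ are not simplicial, so they are single basis vectors, all lying in one $K_{i_0}$. The clique $\{s_a,c_a,c_{a+1}\}$ lies in some $\Lambda_{i_a}$, which contains no other $c_b$. For $E=\{\sum_a\mu_ac_a\mid\sum_a\mu_a=0\}$, we obtain
$$\Lambda_{i_a}\cap E=\mathbb R(c_a-c_{a+1}).$$
This is a star, contradicting Lemma 6. Hence $G$ is strongly chordal. ∎

### D. Proof of Proposition 2

Identify the vertices with unit vectors. Put $p_a=c_a-c_{a+1}$, $E=\operatorname{span}\{p_a\}$, $W=E+\operatorname{span}\{s_a-s_m\}$ and
$$Y=\sum_ap_a\odot s_a=\sum_{a<m}p_a\odot(s_a-s_m).$$
Then $Y\perp\mathcal P$ and $\dim W=2m-2$. Let the columns of $F$ be a basis of $W$, and let $M=F^\top YF$.

Every form $R=Y+P$ with $P\in\mathcal P$ vanishes on $E$. If $R\succcurlyeq0$ on $W$, then $Rp_a\perp W$, so $0=\langle R,Y\rangle=\langle Y,Y\rangle$. This is false, so (2) is infeasible.

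Let $D\perp\mathcal P$ have its image in $W$. It is supported on the diagonal and the edges of $G$. Each column has zero sum over the $c_a$ and zero sum over the $s_a$. Hence column $s_a$ equals $\lambda_ap_a$ for some $\lambda_a$, and column $c_a$ gives $\lambda_a=\lambda_{a-1}$. Thus $D=\lambda Y+D_0$ with $\operatorname{im}D_0\subset E$. If $\lambda\ne0$, then $D$ is block anti-triangular on $W$ with nonsingular off-diagonal blocks, so $\operatorname{im}D=W$.

For a proper subspace $W'\subset W$, it follows that $Y$ is orthogonal to $\mathcal P^\perp\cap\{D\mid\operatorname{im}D\subset W'\}$. Taking orthogonal complements, some $Y+P$ with $P\in\mathcal P$ vanishes on $W'$. So the restriction to $W'$ is feasible. Conditions (P2) and (P3) follow, because they involve at most two vectors at a time and $n\ge4$. ∎

### E. Proof of Corollary 1

The inequality has the form (3) with $S=\emptyset$. Its graph consists of two cliques $\{u_i\}$ and $\{v_j\}$, where $u_i$ is adjacent to $v_j$ exactly when $i<j$.

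There are no three pairwise non-adjacent vertices, so there is no induced sun. An induced cycle of length at least four has at most two vertices in each clique. It would therefore consist of $u_i,v_j,v_{j'},u_{i'}$ with $i<j\le i'<j'\le i$, which is impossible. Thus Theorem 1 applies.

For a clique $C$, let $a$ be its largest $u$-index and $b+1$ its smallest $v$-index. Put $a=0$ or $b=r$, respectively, if there is none. Then $a\le b$, $\mathcal V(\Gamma_C)=\mathcal K_{b,a}$ and $\mathcal V(C)\subset\mathcal K_{a,b}$, with equality for the largest clique having these indices. So (G2) reduces to the stated conditions, since its coupling part is automatic when $a=b$. ∎

### F. Proof of Corollary 2

**Sufficiency.** The first case is Lemma 1. In the second, the graph has edges only from $0$ to the other vertices, so it is strongly chordal. By Theorem 1, it suffices to check (G2). Its semidefiniteness part follows from (P2). If $C$ contains a vertex $i\ge1$, then $\Gamma_C$ is a clique and the coupling part is automatic. Otherwise, $\mathcal V(C)$ lies in the common kernel of the $F^\top PF$, and (P3°) applies.

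**Necessity.** Since (P3) implies (P3°), the structure is lossless and has the form given in Theorem 2. We first show that
$$p\in Z,\ \ u\in T_p\setminus Z,\ \ P\in\mathcal P,\ \ u^\top Pu=0\quad\Longrightarrow\quad Pp=0. \tag{9}$$

Suppose instead that $w^\top Pp=1$ for some $w$, and let $F=[\,p\ \ u\ \ w\,]$. If $Fx\in Z$, then
$$x_3\,(2x_1+2x_2u^\top Pw+x_3w^\top Pw)=0.$$
If $x_3=0$, then $x_2=0$, because $u\notin Z$. Otherwise, $|x_1|$ is bounded by a fixed multiple of $|x_2|+|x_3|$. Hence, for large $\gamma$, the form
$$x^\top Mx=2x_1x_2+\gamma(x_2^2+x_3^2)$$
is nonnegative on $\{x\mid Fx\in Z\}$ and vanishes there only on $\mathbb Re_1$. Since $F^\top PFe_1\ne0$, both (P2) and (P3°) hold. But (P3) fails for $x=e_1$ and $y=e_2$, so (P1) fails. This contradiction proves (9).

Suppose that $i\in S$. Choose $p\ne0$ and $u$, both supported in block $i$, with $p^\top N_ip=u^\top N_ip=0\ne u^\top N_iu$. If $i$ had a non-neighbor $h$, a multiplier supported in the blocks $(i,h)$ and $(h,i)$ would violate (9). Hence the simplicial vertex $i$ is adjacent to all other vertices. It follows that $G$ is complete and $\dim\mathcal P=1$.

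Now suppose that $S=\emptyset$, and let $j$ have two non-adjacent neighbors $i$ and $l$. Choose $p$ with support $\{j\}$ and $u$ with support $\{i,l\}$. The same use of (9) shows that $j$ is adjacent to all other vertices. After all such universal vertices are removed, the remaining graph is therefore a disjoint union of cliques. Merging the universal vertices into block $0$, and each remaining clique into one block, gives the second case. ∎
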